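\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Monotone methods of arbitrary order for MFG]{Monotone methods of arbitrary order for finite-state and first-order mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct discretizations of arbitrary order for finite-state mean-field games (MFGs) and for first-order MFGs on the torus with a local, possibly non-separable, Hamiltonian. The schemes are monotone variational inequalities. They conserve mass and keep the density non-negative at the quadrature nodes. Under a strong monotonicity condition, polynomials of degree $k$ give order $k$ for smooth solutions, even if the density vanishes. For first-order MFGs, under the same condition and mild regularity of the data, we also treat solutions with a merely Lipschitz value function and a bounded density. The $L^2$ error in the density and the momentum is then $O((h/k)^{k/(k+1)})$, uniformly in the mesh size $h$ and in $k$, for both initial-terminal and planning problems. For $k\geq\log(1/h)$, this rate is optimal among deterministic methods that sample the Hamiltonian. Finally, for the quadratic Hamiltonian with a power coupling and smooth initial-terminal data, we obtain rates arbitrarily close to first order with no assumption on the solution.
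\end{abstract}
\maketitle

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} describe equilibria in large populations of rational agents. Under the condition of Lasry and Lions, the two equations of a MFG define a monotone operator. This structure was turned into a numerical method in \cite{AFG} for stationary problems and by Gomes and Sa\'ude \cite{GS} for time-dependent finite-state problems. The discretization in \cite{GS} is of first order. That paper ends by asking for higher-order integrators that retain monotonicity, and it points to continuous-state games and to the planning problem. We address these three questions together.

Besides finite-state MFGs, we consider the first-order system
\begin{equation}\label{mfg}
\begin{cases}
-u_t+H(t,x,Du,m)\leq 0,\quad\text{with equality where } m>0,\\
m_t-\dv\big(mD_pH(t,x,Du,m)\big)=0,\quad m\geq 0,
\end{cases}
\end{equation}
in $(0,T)\times\Tt^d$, where $\Tt^d=\Rr^d/\mathbb Z^d$. We impose either the initial-terminal conditions
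\begin{equation}\label{itc}
m(0)=m_0,\qquad u(T)=u_T,
\end{equation}
or the planning conditions
\begin{equation}\label{plc}
m(0)=m_0,\qquad m(T)=m_T.
\end{equation}

There are two obstacles to high order. The first is that the MFG operator is monotone only on non-negative densities. The usual schemes obtain this sign from a discrete maximum principle. That principle limits linear transport schemes \cite{God} and unconditionally positive Runge--Kutta methods \cite{BoC} to first order. The second obstacle is that solutions of \eqref{mfg} need not be smooth. The classical error estimates for Lipschitz solutions of Hamilton--Jacobi equations also rest on the maximum principle, and they give the rate $h^{1/2}$ \cite{CL}.

Earlier work falls into three groups. First, for second-order MFGs, schemes with a maximum principle are well understood \cite{ACD,AP,OS}, and there is a local theory near stable solutions \cite{BLS}. These results use the diffusion. Second, high-order schemes were proposed in \cite{CCS} and, for potential problems, in \cite{FLOL}. There, the order for the coupled system is observed numerically. Third, some rates are known without diffusion. They concern displacement monotone games \cite{MO}, regular solutions of potential planning problems \cite{YLLO}, and dynamic optimal transport, where \cite{IL} obtains the rate $h^{1/2}$ for the cost with arbitrary marginals. We know of no earlier error estimate for \eqref{mfg} with a local non-potential coupling and of no earlier proof of arbitrary order in the presence of vacuum.

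Our approach is to give up the maximum principle. We take $u$ piecewise polynomial of degree $k$ in space, place $m$ at the nodes of a positive quadrature rule, and impose $m\geq0$ as a constraint. We also impose a priori bounds on $m$ and $Du$, which are supposed to exceed those of the solution by a fixed factor. The result is a monotone variational inequality that is solvable on every mesh. Under strong monotonicity, it has order $k$ for smooth solutions, without a lower bound on the density (Theorems \ref{T1} and \ref{T2}).

Our main result, Theorem \ref{T3}, concerns non-smooth solutions. Suppose that $H$ and $D_pH$ are Lipschitz, that strong monotonicity holds, that the prescribed densities are in $H^1$, and that $u_T\in C^{1,1}$. If there is a solution with $u$ Lipschitz and $m$ bounded, the same scheme computes $m$ and $mDu$ with $L^2$ error at most
\[
C\,(h/k)^{\frac{k}{k+1}},
\]
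where $C$ depends on neither $h$ nor $k$. Thus, the exponent improves with the degree although the solution has no additional smoothness. For $k\geq\log(1/h)$, the error is $O(n^{-1/(d+1)})$, where $n$ is the number of nodes. No deterministic method that samples $H$ at $n$ points has a better worst-case rate on this class (Proposition \ref{Plow}). In Theorem \ref{T4}, we remove all assumptions on the solution for $H=\frac12|p|^2+V(x)-m^{q-1}$ with smooth $V$ and smooth initial-terminal data. In that case, for large $k$ and suitable parameters, the $L^2$ error in $m^{q/2}$ is $O(h^{1-c/k})$ in every dimension.

Several ingredients come from earlier work. Space-time finite elements for $u$ appear in \cite{BC}, and their high-order pairing with nodal densities appears in \cite{FLOL}. A gradient constraint is imposed in \cite{IL}. Doubling variables to obtain error estimates goes back to Kuznetsov \cite{Kuz}; here, the Lasry--Lions pairing replaces the entropy. Comparing a solution with its translates and time reparametrizations is the basis of the regularity results for variational problems in \cite{San,GM}.

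The paper is organized as follows. Section \ref{S2} states the assumptions. Section \ref{S3} treats finite-state games, where the method is simplest. In Section \ref{S4}, we discretize \eqref{mfg} and study smooth solutions. Section \ref{S5} contains the main result, and Section \ref{S6} deals with potential games. A short section on open matters closes the paper.

\section{Framework and main assumptions}\label{S2}

\subsection{Main assumptions}
We fix $R\geq2$, which is a parameter of the scheme, and set
\[
\mathcal W_R=\{w=(p,m):|p|\leq R,\ 0\leq m\leq R\}.
\]
We write $b(t,x,w)=mD_pH(t,x,w)$ for the flux. The value function is not determined in the vacuum. Hence, we measure errors through
\[
\pi(w)=(m,mp),\qquad \rho(w,w')=|\pi(w)-\pi(w')|.
\]

\begin{hyp}\label{A1}
$H$ and $D_pH$ are Lipschitz in $[0,T]\times\Tt^d\times\mathcal W_R$.
\end{hyp}

Since $m'(p-p')=(mp-m'p')-(m-m')p$, this assumption gives
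\begin{equation}\label{brho}
|m-m'|+m'|p-p'|+|b(t,x,w)-b(t,x,w')|\leq C\rho(w,w').
\end{equation}
The next assumption is a continuous-state counterpart of the one in \cite{GS}.

\begin{hyp}\label{A2}
There is $\gamma>0$ such that, at every $(t,x)$ and for all $w,w'\in\mathcal W_R$,
\[
-(m-m')\big(H(w)-H(w')\big)+\big(b(w)-b(w')\big)\cdot(p-p')\geq\gamma\rho(w,w')^2.
\]
\end{hyp}

\begin{hyp}\label{A3}
The prescribed densities, $m_0$ in \eqref{itc} and $m_0,m_T$ in \eqref{plc}, are probability densities in $H^1(\Tt^d)$. In \eqref{itc}, $u_T\in C^{1,1}(\Tt^d)$ and $|Du_T|\leq R/2$.
\end{hyp}

\subsection{Lipschitz solutions}
We call $(u,m)$ a \emph{Lipschitz solution} if $u$ is Lipschitz in $[0,T]\times\Tt^d$, $|Du|\leq R/2$, $0\leq m\leq R/2$, the first line of \eqref{mfg} holds almost everywhere, the second holds in distributions, and the boundary conditions are satisfied. We use the weakly-$*$ continuous representative of $t\mapsto m(t)$. Because $m$ and $b$ are bounded, the transport equation can be tested with Lipschitz functions.

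Such solutions can have free boundaries, see \cite{CMP}. For regularity results in related settings, see \cite{Mun,Por}, and for weaker solutions, see \cite{CG,GU}. We assume that a Lipschitz solution exists in Theorems \ref{T2} and \ref{T3}, but not in Theorem \ref{T4}.

\subsection{An example -- congestion}\label{Sex}
Let
\[
H=\frac{|p|^2}{2(1+m)^\alpha}+\beta(t,x)\cdot p+V(t,x)-f(m),\qquad 0\leq\alpha\leq2,
\]
where $\beta$, $V$, and $f$ are Lipschitz and $\inf f'>0$. For $\alpha>0$, this game is neither separable nor potential. By Young's inequality, for $(\xi,\mu)\in\Rr^d\times\Rr$,
\[
-H_m\mu^2+mD_pH_m\cdot\xi\,\mu+mD^2_{pp}H\,\xi\cdot\xi\geq f'\mu^2+\frac{m|\xi|^2}{(1+m)^{\alpha+1}}.
\]
Integrating along the segment from $w'$ to $w$, we obtain Assumption \ref{A2} for every $R$.

\section{Finite-state problems}\label{S3}

A MFG with $N$ states \cite{GMS,GS} is the system
\begin{equation}\label{fs}
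u_t=-\sh(u,\theta),\qquad\theta_t=\sff(u,\theta),\qquad\theta(0)=\theta_0,\quad u(T)=u_T,
\end{equation}
where $\theta$ takes values in the simplex $\Ss^N$. The component $\sh^i$ depends on $u$ only through $\Delta_iu=(u^j-u^i)_j$, and $\sff^i=\sum_j\theta^j\alpha_i^*(\Delta_ju,\theta,j)$. The functions $\sh$ and $\alpha^*$ are locally Lipschitz. Constant vectors do not affect $\sh$ or $\sff$. Thus, we replace $u$ and $u_T$ by their projections on $\mathbf 1^\perp$, and the first equation holds up to a multiple of $\mathbf 1$. As in \cite[Remark 1]{GS}, we assume that, for $|u|,|\tilde u|\leq R$,
\begin{equation}\label{fsm}
(\theta-\tilde\theta)\cdot\big(\sh(u,\theta)-\sh(\tilde u,\tilde\theta)\big)-(u-\tilde u)\cdot\big(\sff(u,\theta)-\sff(\tilde u,\tilde\theta)\big)\geq\gamma\varrho^2,
\end{equation}
where $\gamma>0$ and
\[
\varrho^2=|\theta-\tilde\theta|^2+\sum_i(\theta^i+\tilde\theta^i)|\Delta_i(u-\tilde u)|^2 .
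\]
The form of $\sff$ gives $|\sff(u,\theta)-\sff(\tilde u,\tilde\theta)|\leq C\varrho$.

We divide $[0,T]$ into steps of length $\tau$ and denote by $\la\cdot\ra$ the composite Gauss rule with $2k$ nodes per step. Let $\Uu$ be the set of continuous piecewise polynomials $v:[0,T]\to\mathbf 1^\perp$ of degree at most $k$ such that $v(T)=u_T$ and $|v|\leq R$ at the nodes. Set $\Bb(\mu,f;\varphi)=-\la\mu\cdot\varphi_t+f\cdot\varphi\ra$. We seek $U\in\Uu$ and nodal values $\Theta\in\Ss^N$ such that
\begin{equation}\label{fsd}
\begin{cases}
\big(U_t+\sh(U,\Theta)\big)\cdot(\mu-\Theta)\geq0&\text{at each node, for all }\mu\in\Ss^N,\\
\Bb(\Theta,\sff(U,\Theta);v-U)\geq\theta_0\cdot(v-U)(0)&\text{for all }v\in\Uu.
\end{cases}
\end{equation}

\begin{teo}\label{T1}
Suppose that \eqref{fsm} holds and $|u_T|\leq R/2$. For every $\tau$ and $k\geq1$, \eqref{fsd} is a monotone variational inequality, it has a solution, and $\Theta$ is unique. If \eqref{fs} has a solution with $|u|\leq R/2$, $u\in C^{k+1}$, and $\theta\in C^{2k+1}$, then the quantity $\varrho$ formed with $(U,\Theta)$ and $(u,\theta)$ satisfies
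\[
T^{-1}\la\varrho^2\ra\leq C\tau^{2k}.
\]
Here, $C$ depends only on $k$, $R$, $\gamma$, $\alpha^*$, and the $C^{k+1}\times C^{2k+1}$ norm of $(u,\theta)$.
\end{teo}

\begin{proof}
When we pair the difference of the operators at two points with the difference of these points, the time derivatives cancel. What remains is the quadrature of the left-hand side of \eqref{fsm}. This gives monotonicity and uniqueness. The admissible set is non-empty, convex, and compact, so a solution exists \cite[Theorem I.3.1]{KS}.

Let $v$ interpolate $u$ at $k+1$ equispaced points of each step, including its ends. Since $\varrho$ is bounded, we may take $\tau$ so small that $v\in\Uu$. Write $\mathsf F=\sff(U,\Theta)$. By \eqref{fsm}, \eqref{fs}, and the first line of \eqref{fsd} with $\mu=\theta$,
\[
\gamma\la\varrho^2\ra\leq\Bb(\Theta-\theta,\mathsf F-\theta_t;U-u)\leq\Bb(\Theta-\theta,\mathsf F-\theta_t;\varphi)+C\tau^k\la\varrho\ra,
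\]
where $\varphi=U-v$. By the second line of \eqref{fsd}, the first term on the right is at most $\theta_0\cdot\varphi(0)+\la(\theta\cdot\varphi)_t\ra$. This is the quadrature error for $(\theta\cdot\varphi)_t$. On each step, that error vanishes if $\theta$ is replaced by its Taylor polynomial of degree $2k$. The nodal bounds give $|\varphi|+\tau|\varphi_t|\leq C$. Hence, the total error is at most $CT\tau^{2k}$, and Young's inequality ends the proof.
\end{proof}

\section{Continuous-state problems}\label{S4}

\subsection{Mesh and spaces}
We fix an integer $r\geq2$ and introduce a new time variable, $s\in[0,1]$, by
\[
t=\psi(s)=\int_0^sa,\qquad a(s)=c_r\,[s(1-s)]^r,\qquad\psi(1)=T.
\]
The choice $r=2$ suffices until Section \ref{S6}. From now on, we regard all functions as functions of $z=(s,x)\in Q=(0,1)\times\Tt^d$. Then, \eqref{mfg} reads
\begin{equation}\label{mfgs}
u_s\geq aH,\qquad m(u_s-aH)=0,\qquad m_s=\dv j,\quad\text{where }j=ab.
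\end{equation}
We write $\nabla=(\partial_s,D)$, and $\|\nabla^n\zeta\|_\infty$ is the supremum of the $n$th derivatives of $\zeta$ along unit vectors. The norm of $L^2((0,T)\times\Tt^d)$ is $\|\zeta\|=(\int_Qa|\zeta|^2)^{1/2}$.

We take the product of a partition of $[0,1]$ and a conforming triangulation of $\Tt^d$. Each cell has diameter at most $h\leq1$ and contains a ball of radius $c_0h$, with $c_0>0$ fixed. A polynomial has \emph{degree $(n,l)$} if its degree is at most $n$ in $s$ and at most $l$ in $x$. For $k\geq1$, let $\Vv$ be the space of continuous piecewise polynomials of degree $(k+2r,k)$.

On the reference cell, we fix a product quadrature rule that has positive weights and interior nodes and is exact for degree $(3k+6r,3k)$. We choose it with at most $Ck^{d+1}$ nodes, for instance as a conical product of Gauss rules \cite{Str}. The composite rule has nodes $Z=S\times X$, and we write
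\[
\la\Phi\ra=\sum_{z\in Z}\omega_z\Phi(z),\qquad|\Phi|_a=\la a|\Phi|^2\ra^{1/2},\qquad\Bb(\mu,j;\varphi)=\la-\mu\varphi_s+j\cdot D\varphi\ra.
\]
For a function $\Phi$ on $Z$, we denote by $\Pi\Phi$ its $|\cdot|_a$-orthogonal projection on the discontinuous piecewise polynomials of degree $(k-1,k-1)$.

\subsection{Monotone discretization}
For the planning problem, we set $\ell(\varphi)=\int m_0\varphi(0)-\int m_T\varphi(1)$ and
\[
\Uu=\{v\in\Vv:|Dv|\leq R\text{ on }(S\cup\{0,1\})\times X\}.
\]
For \eqref{itc}, we set $\ell(\varphi)=\int m_0\varphi(0)$ and add the condition $v(1)=g$ to the definition of $\Uu$. Here, $g$ minimizes $\max_X|Dg-Du_T|$ among the continuous piecewise polynomials of degree at most $k$ with the same mean as $u_T$. Comparison with a constant gives $|Dg|\leq R$ on $X$. Thus, $\Uu$ contains a function $v_0$ that is independent of $s$: either $v_0=0$ or $v_0=g$.

The unknowns are $U\in\Uu$ and $M:Z\to[0,R]$. With $W=(DU,M)$ and $B=b(z,W)$, the scheme is
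\begin{align}
\big(U_s-aH(z,W)\big)(\mu-M)&\geq0&&\text{on $Z$, for all }\mu\in[0,R],\label{d1}\\
\Bb(M,aB;v-U)&\geq\ell(v-U)&&\text{for all }v\in\Uu.\label{d2}
\end{align}
At nodes where $0<M<R$, \eqref{d1} is the Hamilton--Jacobi equation. If the gradient constraint is inactive, \eqref{d2} is the weak form of the transport equation.

\begin{pro}\label{P1}
Suppose that $H$ and $D_pH$ are continuous and that Assumption \ref{A3} holds. Then, \eqref{d1}--\eqref{d2} has a solution. Every solution satisfies $\la M\ra=1$, $\int\Pi M(s,x)\,dx=1$ for all $s$, and
\begin{equation}\label{apr}
\la|\nabla U|\ra\leq CR\,(1+\max|H|+\max|b|).
\end{equation}
The maxima are over $[0,T]\times\Tt^d\times\mathcal W_R$, and $C$ is independent of $h$, $k$, and $R$. Under Assumption \ref{A2}, the variational inequality is monotone and $\pi(W)$ is unique.
\end{pro}

\begin{proof}
Let $\mathcal C$ be the space of functions in $\Vv$ that depend only on $s$ and, in case \eqref{itc}, vanish at $s=1$. Testing \eqref{d2} with $U\pm c$ gives
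\begin{equation}\label{mass}
\la Mc_s\ra=\int_0^1c_s\,ds\qquad\text{for all }c\in\mathcal C.
\end{equation}
The choice $c_s=1$ gives $\la M\ra=1$. The choice $c_s=aP$, with $P=\int\Pi M\,dx-1$, gives $\int_0^1aP^2=0$.

For existence, let $\mathcal M$ be the set of all $M:Z\to[0,R]$ that satisfy \eqref{mass}. It contains $M=1$. Let $\Uu_0$ consist of those $v\in\Uu$ whose spatial mean equals that of $v_0$ for all $s$. Then, $\Uu=\Uu_0+\mathcal C$. Moreover, $\Uu_0$ is compact because $\int_Q|Dv|^2=\la|Dv|^2\ra\leq R^2$. Hence, the variational inequality has a solution $(M,U_0)$ on $\mathcal M\times\Uu_0$ \cite[Theorem I.3.1]{KS}. In particular, $M$ minimizes the linear function $\mu\mapsto\la((U_0)_s-aH(z,W))\mu\ra$ on $\mathcal M$. By linear programming duality, there is $c\in\mathcal C$ such that $M$ minimizes $\mu\mapsto\la((U_0+c)_s-aH(z,W))\mu\ra$ on $[0,R]^Z$. Thus, $U=U_0+c$ satisfies \eqref{d1}. It satisfies \eqref{d2} because of \eqref{mass}.

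Next, let $\sigma=U_s-aH(z,W)$. Taking $\mu=1-\operatorname{sgn}\sigma$ in \eqref{d1}, we get $|\sigma|\leq(1-M)\sigma$. Therefore, $|U_s|\leq(1-M)U_s+Ra|H|$. With $\varphi=U-v_0$, \eqref{d2} gives
\[
\la(1-M)U_s\ra\leq\ell(\varphi)+\int\varphi(1)-\int\varphi(0)+2RT\max|b|.
\]
The first three terms on the right add up to $\int(m_0-1)\varphi(0)-\int(m_T-1)\varphi(1)$, where the last integral is absent in case \eqref{itc}. By the exactness of the rule on $X$,
\begin{equation}\label{trace}
\|Dv(0)\|_{L^2(\Tt^d)},\ \|Dv(1)\|_{L^2(\Tt^d)}\leq R\qquad\text{for }v\in\Uu.
\end{equation}
Poincar\'e's inequality now yields \eqref{apr}.

Finally, as in Theorem \ref{T1}, the time derivatives cancel in the monotonicity pairing. By Assumption \ref{A2}, the remaining terms are at least $\gamma\la a\rho(W,W')^2\ra$.
\end{proof}

Under Assumptions \ref{A1}--\ref{A3}, the discrete operator is monotone and Lipschitz. Hence, the projected extragradient iteration \cite{Kor}, with a small enough step, converges to a solution from any admissible starting point.

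\subsection{Polynomial estimates}
Let $I:C(\bar Q)\to\Vv$ be the Lagrange interpolation on the product of the equispaced lattices of the intervals and the simplices. The estimates below are standard, but we need their dependence on $k$. Losses that are exponential in $k$ are harmless.

\begin{lem}\label{L1}
There is $C_0=C_0(d,r,c_0)$ such that the following holds for sufficiently smooth $\zeta$. If $P$ is a piecewise polynomial of degree $(k+2r,k)$, then
\begin{equation}\label{quad}
\Big|\la\zeta P\ra-\int_Q\zeta P\Big|\leq C_0^k\frac{h^{2k}}{(2k)!}\|\nabla^{2k}\zeta\|_\infty\la|P|\ra.
\end{equation}
If $E$ is a cell and $P$ is a polynomial of degree $(k+2r-1,k)$, then
\begin{equation}\label{ints}
\|(I\zeta-\zeta)_s\|_{L^\infty(E)}\leq C_0^k\|\zeta_s-P\|_{L^\infty(E)}.
\end{equation}
Moreover, for any function $\Phi$ on $Z$,
\begin{gather}
\|I\zeta-\zeta\|_{W^{1,\infty}(Q)}\leq C_0^k\frac{h^k}{k!}\|\nabla^{k+1}\zeta\|_\infty,\label{intx}\\
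\|\Pi\Phi-\zeta\|\leq|\Phi-\zeta|_a+2\sqrt T\,\frac{h^k}{k!}\|\nabla^k\zeta\|_\infty.\label{proj}
\end{gather}
\end{lem}

\begin{proof}
On a cell $E$, Markov's inequality \cite{Wil} gives $\|\nabla P\|_\infty\leq Ck^2h^{-1}\|P\|_\infty$. Hence, $|P|\geq\frac12\|P\|_\infty$ on a subset of measure at least $|E|/(Ck^{2d+2})$. Since $P^2$ is integrated exactly, it follows that
\[
|E|\,\|P\|_{L^\infty(E)}\leq Ck^{2d+2}\sum_{z\in E}\omega_z|P(z)|.
\]
Subtracting from $\zeta$ its Taylor polynomial of degree $2k-1$ on each cell, we obtain \eqref{quad}.

Each Lagrange basis function is a product of $d+3$ factors $\binom{n\lambda}{i}$, where $\lambda\in[0,1]$ is a barycentric coordinate and $i\leq n\leq k+2r$. Each factor is bounded by $n^i/i!\leq e^n$. Thus, $I$ has norm at most $C^k$ on $C(\bar E)$. Together with Taylor's formula and Markov's inequality, this gives \eqref{intx}. For \eqref{ints}, let $s_0$ be the initial time of $E$ and write
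\[
\zeta=\zeta(s_0,x)+\int_{s_0}^sP+\int_{s_0}^s(\zeta_s-P).
\]
The interpolant of the first term is independent of $s$, and $I$ reproduces the second term. The third is bounded by $h\|\zeta_s-P\|_{L^\infty(E)}$, and we apply Markov's inequality to its interpolant.

Finally, if $P$ is the piecewise Taylor polynomial of $\zeta$ of degree $k-1$, then $\|\Pi\Phi-P\|=|\Pi(\Phi-P)|_a\leq|\Phi-P|_a$. This proves \eqref{proj}.
\end{proof}

In particular, if $\mu_s=\dv j$ and $\varphi\in\Vv$, then \eqref{quad} and integration by parts give
\begin{equation}\label{cons}
\Big|\Bb(\mu,j;\varphi)-\int\mu(0)\varphi(0)+\int\mu(1)\varphi(1)\Big|\leq CC_0^k\frac{h^{2k}}{(2k)!}\|\nabla^{2k}(\mu,j)\|_\infty\la|\nabla\varphi|\ra.
\end{equation}

To build test functions, we set $\hat I\zeta=I\zeta$ in case \eqref{plc} and $\hat I\zeta=I\zeta+g-(I\zeta)(1)$ in case \eqref{itc}. In the second case, the choice of $g$ implies
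\begin{equation}\label{gest}
\max_X|D(g-(I\zeta)(1))|\leq2\max_X|D(u_T-(I\zeta)(1))|.
\end{equation}

\subsection{Smooth solutions}

\begin{teo}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $(u,m)$ be a Lipschitz solution with $u\in C^{k+1}$ and $m,\,b(\cdot,Du,m)\in C^{2k}$ in $[0,T]\times\Tt^d$. Then, every solution of \eqref{d1}--\eqref{d2} satisfies
\[
\|\Pi M-m\|+\|\Pi(MDU)-mDu\|\leq Ch^k,
\]
where $C$ is independent of $h$. The density $m$ may vanish.
\end{teo}

\begin{proof}
Let $v=\hat Iu$ and $\rho=\rho(W,(Du,m))$. By \eqref{intx} and \eqref{gest}, $|D(v-u)|\leq Ch^k$ on $(S\cup\{0,1\})\times X$. Since the error is bounded, we may assume that $h$ is small, so $v\in\Uu$. We apply \eqref{ints} with $P$ equal to $a$ times the Taylor polynomial of degree $k-1$ of $u_t$ in the variables $(s,x)$. The nodes have fixed relative positions inside the cells, so $\max_Ea\leq Ca(z)$ for $z\in Z\cap E$. Hence, $|(v-u)_s|\leq Ch^ka$ on $Z$.

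Assumption \ref{A2}, \eqref{d1} with $\mu=m(z)$, and \eqref{mfgs} give the first inequality in
\[
\gamma|\rho|_a^2\leq\Bb(M-m,aB-j;U-u)\leq\Bb(M-m,aB-j;U-v)+Ch^k|\rho|_a.
\]
The second follows from \eqref{brho}. By \eqref{d2}, \eqref{cons}, and \eqref{apr}, the first term on the right is at most $Ch^{2k}$. Thus, $|\rho|_a\leq Ch^k$, and we conclude with \eqref{proj}.
\end{proof}

\section{Non-smooth solutions}\label{S5}

For a Lipschitz solution, $m$ and $Du$ have no nodal values, and $\nabla(Iu-u)$ need not be small. Therefore, we compare the discrete solution at each node with the exact solution at all nearby points.

\begin{teo}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $(u,m)$ is a Lipschitz solution of \eqref{mfg} with \eqref{itc} or \eqref{plc}. Then, for all $h\leq1$ and $k\geq1$, every solution of \eqref{d1}--\eqref{d2} satisfies
\[
\|\Pi M-m\|+\|\Pi(MDU)-mDu\|\leq C\,(h/k)^{\frac k{k+1}}.
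\]
If $k\geq\log(1/h)$, the error is at most $C(\#Z)^{-1/(d+1)}$. The constant $C$ depends only on $d$, $T$, $r$, $c_0$, $R$, the constants and norms in the assumptions, and the Lipschitz constant of $u$.
\end{teo}

Throughout this section, constants have only this dependence.

\subsection{Extension and regularization}
We extend $a$ by zero outside $[0,1]$. We extend $u$, $m$, and $H$ by their values at $s=0$ for $s<0$ and by their values at $s=1$ for $s>1$. Then, \eqref{mfgs} holds in all of $\Rr\times\Tt^d$, and $\sqrt a$ is Lipschitz in $\Rr$. These two facts are the reason for the change of time. We identify functions on $\Tt^d$ with periodic functions and write $w=(Du,m)$.

Let $J\geq0$ be a radial Schwartz function on $\Rr^{d+1}$ with $\int J=1$ and with Fourier transform supported in the unit ball. For example, we normalize the square of the Fourier transform of a real radial bump function. For $0<\delta\leq1$, set $J_\delta=\delta^{-d-1}J(\cdot/\delta)$ and $\bar\Phi=J_\delta*\Phi$. For a unit vector $e$, the derivatives of any fixed order of $(\xi\cdot e)^n\hat J(\xi)$ grow at most polynomially in $n$. Hence, $\int(1+|y|)|\partial_e^nJ|\,dy\leq C2^n$. Since $|u_s(y)|\leq C\sqrt{a(y)}\leq C(\sqrt{a(z)}+|z-y|)$, we obtain
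\begin{equation}\label{bern}
\|\nabla^n\bar\Phi\|_\infty\leq C(2/\delta)^n\|\Phi\|_\infty,\qquad|\nabla^n\bar u_s(z)|\leq C(2/\delta)^n\big(\sqrt{a(z)}+\delta\big),
\end{equation}
with $C$ independent of $n$.

The next lemma shows that regularization changes the boundary data only at second order. We use the norm $\|\mu\|_{-1}=\sup\{\int_{\Tt^d}\mu\varphi:\|D\varphi\|_{L^2}\leq1\}$.

\begin{lem}\label{L2}
We have $\|m_0-\bar m(0)\|_{-1}\leq C\delta^2$. In case \eqref{plc}, $\|m_T-\bar m(1)\|_{-1}\leq C\delta^2$. In case \eqref{itc},
\[
\|u_T-\bar u(1)\|_\infty\leq C\delta^2,\qquad\|D(u_T-\bar u(1))\|_\infty\leq C\delta.
\]
In both cases, $\big|\int(\overline{mu}-\bar m\bar u)(i,x)\,dx\big|\leq C\delta^2$ for $i=0,1$.
\end{lem}

\begin{proof}
Fix $i\in\{0,1\}$ and write $m_i=m(i)$ and $u_i=u(i)$. A tilde denotes convolution with the spatial marginal of $J_\delta$, which is even. Because $|\psi(s)-\psi(i)|\leq C|s-i|^3$ and $b$ is bounded,
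\[
\|u(s)-u_i\|_\infty+\|m(s)-m_i\|_{-1}\leq C|s-i|^3.
\]
Hence, $\int m(s)u(s)=\int m_iu_i+O(|s-i|^3)$. Integrating against $J_\delta$ and $DJ_\delta$, we get
\[
\|\bar u(i)-\tilde u_i\|_\infty+\delta\|D(\bar u(i)-\tilde u_i)\|_\infty+\|\bar m(i)-\tilde m_i\|_{-1}\leq C\delta^3.
\]
Moreover, up to $O(\delta^3)$, the integral of $(\overline{mu}-\bar m\bar u)(i)$ equals
\begin{equation}\label{cov}
\int(m_iu_i-\tilde m_i\tilde u_i)=\int(m_i-\tilde m_i)(u_i+\tilde u_i)=\int(m_i+\tilde m_i)(u_i-\tilde u_i).
\end{equation}
The Fourier multiplier of the tilde is $1+O(\delta^2|\xi|^2)$. Thus, if $m_i$ is prescribed, $\|m_i-\tilde m_i\|_{-1}\leq C\delta^2\|Dm_i\|_{L^2}$, and we use the second expression in \eqref{cov}. If $u_i=u_T$ is prescribed, then $|u_T-\tilde u_T|\leq C\delta^2$ and $|D(u_T-\tilde u_T)|\leq C\delta$, and we use the third.
\end{proof}

\subsection{Doubling of variables}
Let $\eta=(C_1h/(k\delta))^k$. Since $n!\geq(n/e)^n$, we can fix $C_1\geq1$, depending only on $C_0$, so that
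\begin{equation}\label{eta}
kC_0^k\frac{(2h/\delta)^k}{k!}\leq\eta,\qquad C_0^k\frac{(4h/\delta)^{2k}}{(2k)!}\leq\eta^2.
\end{equation}

\begin{pro}\label{P2}
Under the hypotheses of Theorem \ref{T3}, for $0<\delta\leq1$,
\begin{gather}
\mathcal E^2:=\Big\la a(z)\int J_\delta(z-y)\,\rho(W(z),w(y))^2\,dy\Big\ra\leq C(\delta^2+\eta^2),\label{dd}\\
\int_Qa(z)\int J_\delta(z-y)\,\rho(w(z),w(y))^2\,dy\,dz\leq C\delta^2.\label{dc}
\end{gather}
\end{pro}

\begin{proof}
Since $\rho$ is bounded, we may assume in \eqref{dd} that $\delta+\eta$ is small. In particular, $h\leq k\delta$.

\emph{Step 1: a pointwise inequality.} For $z\in Z$ and almost every $y\in\Rr^{d+1}$, let
\[
\Gamma(z,y)=-(M-m')(U_s-u_s')+(aB-j')\cdot(DU-Du').
\]
Here, primed quantities are evaluated at $y$ and the others at $z$. By \eqref{d1} with $\mu=m'$ and by \eqref{mfgs},
\[
(m'-M)(U_s-aH(z,W))\geq0,\qquad(M-m')(u_s'-a'H(y,w'))\geq0.
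\]
Therefore,
\[
\Gamma\geq-(M-m')\big(aH(z,W)-a'H(y,w')\big)+\big(ab(z,W)-a'b(y,w')\big)\cdot(DU-Du').
\]
We replace $a'H(y,w')$ and $a'b(y,w')$ by $aH(z,w')$ and $ab(z,w')$. Write $\rho=\rho(W,w')$. By Assumption \ref{A1}, \eqref{brho}, and the Lipschitz continuity of $\sqrt a$, the resulting error is at most
\[
C\big(|a-a'|+a|z-y|\big)\big(|M-m'|+m'|DU-Du'|\big)\leq C\big(\sqrt a\,|z-y|+|z-y|^2\big)\rho.
\]
Assumption \ref{A2}, Young's inequality, and the boundedness of $\rho$ give
\begin{equation}\label{pw}
\Gamma\geq\tfrac\gamma2a\rho^2-C|z-y|^2.
\end{equation}

\emph{Step 2: averaging in $y$.} Let $e=-mu_s+j\cdot Du$ and $\kappa=\bar e+\bar m\bar u_s-\bar j\cdot D\bar u$. Expanding the products in $\Gamma$, we find
\[
\int J_\delta(z-y)\Gamma\,dy=-(M-\bar m)(U-\bar u)_s+(aB-\bar j)\cdot D(U-\bar u)+\kappa.
\]
Hence, by \eqref{pw},
\begin{equation}\label{main}
\tfrac\gamma2\mathcal E^2\leq\Bb(M-\bar m,aB-\bar j;U-\bar u)+\la\kappa\ra+C\delta^2.
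\end{equation}
The function $\kappa$ need not be small pointwise, but its integral is a boundary term. Indeed, $m_s=\dv j$ gives $\int e\,dx=-\frac d{ds}\int mu\,dx$ in $\Rr$, and the same identity holds for $(\bar m,\bar j,\bar u)$. Thus, by Lemma \ref{L2},
\begin{equation}\label{kap}
\int_Q\kappa=\int(\overline{mu}-\bar m\bar u)(0)-\int(\overline{mu}-\bar m\bar u)(1)=O(\delta^2).
\end{equation}
By \eqref{bern} and Leibniz's rule, $\|\nabla^{2k}\kappa\|_\infty\leq C(4/\delta)^{2k}$. So, \eqref{quad} with $P=1$ and \eqref{eta} yield $\la\kappa\ra\leq C(\delta^2+\eta^2)$.

\emph{Step 3: the test function.} Let $v=\hat I\bar u$. Since $u$ is Lipschitz, \eqref{bern} gives $\|\nabla^{k+1}\bar u\|_\infty\leq C(2/\delta)^k$. By \eqref{intx}, \eqref{gest}, and Lemma \ref{L2},
\[
|D(v-\bar u)|\leq C(\delta+\eta)\quad\text{on }(S\cup\{0,1\})\times X.
\]
Because $|D\bar u|\leq R/2$ and $\delta+\eta$ is small, $v\in\Uu$. On the cell of a node $z$, we have $\sqrt a+\delta\leq Ck(\sqrt{a(z)}+\delta)$. We apply \eqref{ints} with the Taylor polynomial of $\bar u_s$ of degree $k-1$. By \eqref{bern} and \eqref{eta},
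\[
|(v-\bar u)_s|\leq C\eta(\sqrt a+\delta)\quad\text{on }Z.
\]
Let $\rho_\delta(z)=\int J_\delta(z-y)\rho\,dy$, so that $|\rho_\delta|_a\leq\mathcal E$ and $\rho_\delta\leq C$. By \eqref{brho} and Assumption \ref{A1}, $|M-\bar m|\leq\rho_\delta$ and $|aB-\bar j|\leq C(a\rho_\delta+\delta)$. Consequently,
\begin{equation}\label{b1}
\Bb(M-\bar m,aB-\bar j;v-\bar u)\leq C(\mathcal E+\delta)(\delta+\eta).
\end{equation}

\emph{Step 4: the transport equations.} Let $\varphi=U-v$. By \eqref{apr} and Step 3, $\la|\nabla\varphi|\ra\leq C$. We use \eqref{d2} for $(M,aB)$ and \eqref{cons} for $(\bar m,\bar j)$ to get
\begin{equation}\label{b2}
\begin{split}
\Bb(M-\bar m,aB-\bar j;\varphi)&\leq\int(m_0-\bar m(0))\varphi(0)-\int(m(1)-\bar m(1))\varphi(1)+C\eta^2\\
&\leq C(\delta^2+\eta^2).
\end{split}
\end{equation}
The last inequality follows from Lemma \ref{L2}, \eqref{trace}, and the fact that $\varphi(1)=0$ in case \eqref{itc}. Inserting \eqref{b1} and \eqref{b2} in \eqref{main} proves \eqref{dd}.

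\emph{Step 5: proof of \eqref{dc}.} Inequality \eqref{pw} holds for almost every $(z,y)$ with $(m,u)$ in place of $(M,U)$. We integrate over $Q$ instead of summing over $Z$. The first term on the right of \eqref{main} then becomes
\[
\int(m-\bar m)(u-\bar u)(0)-\int(m-\bar m)(u-\bar u)(1),
\]
which is $O(\delta^2)$ by Lemma \ref{L2}. The second term is bounded by \eqref{kap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\zeta=J_\delta*\pi(w)$. By Jensen's inequality, $|\pi(W)-\zeta|_a\leq\mathcal E$, and \eqref{dc} gives $\|\zeta-\pi(w)\|\leq C\delta$. Thus, by \eqref{proj}, \eqref{bern}, and \eqref{dd},
\[
\|\Pi\pi(W)-\pi(w)\|\leq C(\delta+\eta).
\]
We choose $\delta=C_1(h/k)^{k/(k+1)}$, for which $\eta=(h/k)^{k/(k+1)}$. If this $\delta$ exceeds $1$, the claim holds because the error is bounded. If $k\geq\log(1/h)$, then $(k/h)^{1/(k+1)}\leq2e$. The error is then at most $Ch/k$, while $\#Z\leq C(k/h)^{d+1}$.
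\end{proof}

\subsection{Optimality}
The scheme uses $H(t,x,\cdot)$ only at the nodes. Now, we show that no method makes asymptotically better use of such information.

\begin{pro}\label{Plow}
Let $R=4$, $m_0=1$, and either $u_T=0$ or $m_T=1$. There are $c>0$ and a family of Hamiltonians with the following properties. They satisfy Assumptions \ref{A1} and \ref{A2} with common constants, and each has a Lipschitz solution with $u=0$. Any deterministic method that reads $H(t,x,\cdot)$ at $n$ points $(t,x)$, possibly chosen adaptively, makes an $L^2$ error of at least $cn^{-1/(d+1)}$ in $m$ for some member of the family.
\end{pro}

\begin{proof}
Let $\phi\in C_c^\infty((0,T)\times\Tt^d)$ have $C^2$ norm at most $\frac12$, and set
\[
H=\tfrac12|p|^2+\frac{\phi_t}{1+\phi_{x_1}}\,p_1+1+\phi_{x_1}-m.
\]
By Section \ref{Sex}, the assumptions hold uniformly. The pair $u=0$, $m=1+\phi_{x_1}$ is a solution. We run the method for $\phi=0$ and divide $(0,T)\times\Tt^d$ into at least $2n$ congruent boxes with sides comparable to $\varepsilon=n^{-1/(d+1)}$. At least half of the boxes have no sampled point in their interior. In each of these, we place a rescaled copy of a fixed bump, with height a small multiple of $\varepsilon^2$. The sum of the bumps is an admissible $\phi$ with $\|\phi_{x_1}\|\geq2c\varepsilon$. The method returns the same output for this $\phi$ as for $\phi=0$. Hence, one of the two errors is at least $c\varepsilon$.
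\end{proof}

\section{Potential MFGs}\label{S6}

In this section, we consider \eqref{itc} with
\begin{equation}\label{pot}
H=\tfrac12|p|^2+V(x)-m^{q-1},\qquad q>1,
\end{equation}
and we assume nothing about the solution. Let $F(m)=m^q/q$ and $F^*(\alpha)=(\alpha^+)^{q'}/q'$, where $q'=q/(q-1)$. We write $\iint$ for the integral over $(0,T)\times\Tt^d$ in the variables $(t,x)$. The density of the weak solution is determined by minimizing
\[
\iint\Big(\frac{|b|^2}{2m}+F(m)-Vm\Big)+\int u_T\,m(T)
\]
among $m\in L^q$ and $b\in L^1$ with $m\geq0$, $m_t=\dv b$, and $m(0)=m_0$. We recall the following consequence of the Fenchel--Rockafellar theorem, see \cite{CG}. There is a unique minimizer, $(m,b)$, and the minimum, $\mathcal J$, satisfies
\begin{equation}\label{dual}
-\mathcal J=\inf_{\phi\in C^1,\ \phi(T)=u_T}\ \iint F^*\big(-\phi_t+\tfrac12|D\phi|^2+V\big)-\int m_0\phi(0).
\end{equation}

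\begin{teo}\label{T4}
Let $H$ be given by \eqref{pot}. Let $V$, $u_T$, and the probability density $m_0$ be in $C^\infty(\Tt^d)$. There is $c=c(d,q)$ such that the following holds for every $k>c$. If $r=k$, $R=h^{-(4q+d+2)}$, and $h$ is small, then every solution of \eqref{d1}--\eqref{d2} satisfies
\[
\|\Pi(M^{q/2})-m^{q/2}\|\leq Ch^{1-c/k},
\]
where $C$ depends on $k$ and on the data, but not on $h$.
\end{teo}

\begin{proof}
We build smooth competitors for both sides of \eqref{dual} with a duality gap of order $\delta^2$. Then, we use them as test functions in the scheme.

\emph{Step 1: averaging operators.} For small $\delta$, let $\tau=\delta^{4q}$, $\lambda(t)=\tau+\delta t(T-t)$, and $G=e^{\delta^2\Delta/2}$. Let $\xi$ be a random variable with a smooth even density supported in $[-1,1]$. For $\Phi$ defined on $[-\tau,T+\tau]\times\Tt^d$ and $t\in[0,T]$, set
\[
K_i\Phi(t,x)=\Ee\big[(1+\xi\lambda'(t))^i\,\Phi(t+\xi\lambda(t),x)\big],\qquad i=0,1,2.
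\]
Both $K_0$ and $K_1$ are averages against probability measures, and $\partial_tK_0=K_1\partial_t$. If $t'=t+\xi\lambda(t)$, then $\lambda'(t)=\lambda'(t')+O(\delta^2)$. Moreover, $\Ee(1+\xi\lambda'(t'))^{i-1}\leq1+C\delta^2$. Changing variables from $t$ to $t'$, we get
\begin{equation}\label{Kint}
\iint K_i\Phi\leq(1+C\delta^2)\int_{-\tau}^{T+\tau}\!\!\int\Phi\qquad\text{for }\Phi\geq0.
\end{equation}

Let $A=4q+d$, $s_0=\tau^{1/(k+1)}$, and $\sigma=\delta s_0$. We call a function \emph{tame} if its derivatives of each order $n\geq0$ in $(s,x)$ are bounded by $C_n\delta^{-A}\sigma^{-n}$. We claim that $K_i\Phi$ is tame whenever
\begin{equation}\label{tame}
\int_{-\tau}^{T+\tau}\|D^l\Phi(t)\|_\infty\,dt\leq C_l\delta^{-d-l}\qquad\text{for all }l\geq0.
\end{equation}
This condition holds if $\Phi=G\Phi_0$ with $\Phi_0$ bounded in $L^1$. To prove the claim, we differentiate the kernel of $K_i$ and use $\lambda\geq\tau$ to get $|\partial_t^nD^lK_i\Phi|\leq C\delta^{-A-l}\lambda^{-n}$. For $s\leq\frac12$ and $n\geq1$, we have
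\[
\delta(s+s_0)^{k+1}\leq C\lambda(\psi(s)),\qquad|\psi^{(n)}(s)|\leq C(s+s_0)^{k+1-n}.
\]
Hence, $|\psi^{(n)}|\leq C\lambda\sigma^{-n}$. By symmetry, this also holds for $s\geq\frac12$. The claim follows from the chain rule.

\emph{Step 2: a smooth flow.} We define a solution of $\hat m_t=\dv\hat b$ in three pieces:
\[
(\hat m,\hat b)(t)=
\begin{cases}
(m_0,0),&-\tau\leq t\leq\delta^2,\\
\big(e^{(t-\delta^2)\Delta/2}m_0,\ \tfrac12De^{(t-\delta^2)\Delta/2}m_0\big),&\delta^2<t\leq2\delta^2,\\
(Gm,\vartheta Gb)(\vartheta(t-2\delta^2)),&2\delta^2<t\leq T+\tau,
\end{cases}
\]
where $\vartheta=T/(T+\tau-2\delta^2)=1+O(\delta^2)$. Next, we choose majorants $\Psi_1\geq|\hat b|^2/(2\hat m)$ and $\Psi_2\geq F(\hat m)$. On the first two pieces, we take constants. This is possible because $\hat m\geq0$ implies $|D\hat m|^2\leq2\|D^2m_0\|_\infty\hat m$. On the third piece, by Jensen's inequality, we take $\vartheta^2G(|b|^2/(2m))$ and $G(F(m))$ at the rescaled time. Set
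\[
\mu=K_0\hat m,\qquad\beta=K_1\hat b,\qquad\Psi=K_2\Psi_1+K_0\Psi_2-V\mu.
\]
These functions are tame by \eqref{tame}. Moreover, $\mu\geq0$, $\mu_t=\dv\beta$, and $\mu(0)=m_0$. The Cauchy--Schwarz inequality gives $|\beta|^2\leq2\mu K_2\Psi_1$, and Jensen's inequality gives $F(\mu)\leq K_0\Psi_2$. Therefore,
\begin{equation}\label{f1}
\mu\big(\tfrac12|p|^2+V\big)-F(\mu)\geq\beta\cdot p-\Psi\qquad\text{for all }p\in\Rr^d.
\end{equation}
We apply \eqref{Kint} to $\Psi_1$, $\Psi_2$, and $(\|V\|_\infty-V)\hat m$. We also use that $GV-V$ and $Gu_T-u_T$ are $O(\delta^2)$ and that $\int_{T-\tau}^{T+\tau}\int|\hat b|\leq C\sqrt\tau\leq C\delta^2$. The result is
\begin{equation}\label{f2}
\iint\Psi+\int u_T\,\mu|_{t=T}\leq\mathcal J+C\delta^2.
\end{equation}

\emph{Step 3: a smooth subsolution.} Let $\phi_0$ be $\delta^2$-optimal in \eqref{dual}, and let $\alpha=(-\partial_t\phi_0+\frac12|D\phi_0|^2+V)^+$. With $C_*=\max(\frac12|Du_T|^2+V)$, set $\underline u=u_T-C_*(T-t)$ and $\phi=\max\{\phi_0,\underline u\}$. For $t>T$, set $\phi=\underline u$ and $\alpha=0$. Then,
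\begin{equation}\label{sub}
-\phi_t+\tfrac12|D\phi|^2+V\leq\alpha\ \text{ a.e.},\qquad\iint F^*(\alpha)-\int m_0\phi(0)\leq-\mathcal J+\delta^2.
\end{equation}
For $t\leq T$, we have $-C\leq\phi(t)\leq C+\int_t^T\alpha$. Hence, \eqref{sub} bounds $\|\alpha\|_{L^{q'}}$ and, in turn, $\sup_{t\leq T+2\tau}\|\phi(t)\|_{L^1}$.

Let $\hat\phi(t)=\phi(t+\tau)$, $\hat\alpha(t)=\alpha(t+\tau)$, and $v_1=K_0G\hat\phi$. The Cauchy--Schwarz inequality gives $|Dv_1|^2\leq(1+C_2\delta^2)K_1G|D\hat\phi|^2$ for some constant $C_2$. Thus,
\[
-\partial_tv_1+\frac{|Dv_1|^2}{2(1+C_2\delta^2)}+GV\leq K_1G\hat\alpha,\qquad v_1(T)=Gu_T+C_*\tau.
\]
Set $\nu=(1+C_2\delta^2)^{-1}(1+\delta^2)^{-1}$, $v_2=u_T-\nu v_1(T)$, and $v=\nu v_1+v_2$. Every $C^n$ norm of $v_2$ is $O(\delta^2)$. So, $v$ is tame, $v(T)=u_T$, and $|Dv|^2\leq(1+\delta^2)\nu^2|Dv_1|^2+C\delta^2$. It follows that
\begin{equation}\label{s1}
-v_t+\tfrac12|Dv|^2+V\leq K_1G\hat\alpha+C\delta^2.
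\end{equation}
Furthermore, $\phi(t)\geq\phi(0)-\int_0^t(\alpha+C)$, $\int_0^{2\tau}\!\int\alpha\leq C\tau^{1/q}\leq C\delta^2$, and $\|Gm_0-m_0\|_\infty\leq C\delta^2$. Hence, $\int m_0v(0)\geq\int m_0\phi(0)-C\delta^2$.

Now, we use the sharpened Young inequality (see \cite{San})
\[
F(y)+F^*(\alpha)-y\alpha\geq c_q\big(y^{q/2}-\alpha^{q'/2}\big)^2,\qquad y,\alpha\geq0,
\]
where $c_q>0$. The functions $\Lambda=K_1G(F^*(\hat\alpha))$ and $\zeta=K_1G(\hat\alpha^{q'/2})$ are tame. By \eqref{s1} and Jensen's inequality, for all $y\geq0$,
\begin{equation}\label{s2}
y\big(-v_t+\tfrac12|Dv|^2+V\big)-F(y)\leq\Lambda-c_q\big(y^{q/2}-\zeta\big)^2+C\delta^2y.
\end{equation}
By \eqref{Kint} and \eqref{sub},
\begin{equation}\label{s3}
\iint\Lambda-\int m_0v(0)\leq-\mathcal J+C\delta^2.
\end{equation}
We take $y=m$ in \eqref{s2} and integrate. Since $\frac12m|Dv|^2\geq b\cdot Dv-|b|^2/(2m)$ and $m_t=\dv b$, the left-hand side has integral at least $\int m_0v(0)-\mathcal J$. Therefore,
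\begin{equation}\label{s4}
\|m^{q/2}-\zeta\|\leq C\delta.
\end{equation}

\emph{Step 4: the discrete solution.} Consider
\[
\mathcal L(y,\varphi)=\big\la y\big(-\varphi_s+a(\tfrac12|D\varphi|^2+V)\big)-aF(y)\big\ra-\int m_0\varphi(0),
\]
which is concave in $y$ and convex in $\varphi$. Conditions \eqref{d1}--\eqref{d2} say that $(M,U)$ is a saddle point of $\mathcal L$ on $[0,R]^Z\times\Uu$. Suppose that $h\leq\sigma$. By tameness, \eqref{intx}, and the choice of $R$, we have $\mu\leq R$ and $\hat Iv\in\Uu$ for small $h$. Thus,
\begin{equation}\label{saddle}
\mathcal L(\mu,U)\leq\mathcal L(M,\hat Iv).
\end{equation}

By \eqref{gest} and the equivalence of norms on polynomials of a fixed degree, $\|g-u_T\|_{W^{1,\infty}}\leq Ch^k$. By \eqref{apr}, $\la|\nabla U|\ra$ is bounded by a power of $1/h$ that depends only on $d$ and $q$. The same is true of $R$, $\delta^{-A}$, and $\sigma^{-1}$. Hence, there is $A_1=A_1(d,q)\geq0$ such that all quadrature and interpolation errors below, estimated by Lemma \ref{L1} and \eqref{cons}, are $O(\varepsilon)$, where $\varepsilon=h^{-A_1}(h/\sigma)^k$.

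By \eqref{f1}, \eqref{cons}, and \eqref{f2},
\[
\mathcal L(\mu,U)\geq\Bb(\mu,a\beta;U)-\int m_0U(0)-\la a\Psi\ra\geq-\mathcal J-C(\delta^2+\varepsilon).
\]
By \eqref{s2} with $y=M$, \eqref{s3}, and $\la M\ra=1$,
\[
\mathcal L(M,\hat Iv)\leq\mathcal L(M,v)+C\varepsilon\leq-\mathcal J-c_q|M^{q/2}-\zeta|_a^2+C(\delta^2+\varepsilon).
\]
Combining these bounds with \eqref{saddle}, \eqref{proj}, and \eqref{s4}, we obtain
\[
\|\Pi(M^{q/2})-m^{q/2}\|\leq C(\delta+\sqrt\varepsilon+\varepsilon).
\]
Finally, let $c=A_1+2+4q$. For $k>c$, we choose $\delta$ so that $\sigma=\delta^{1+4q/(k+1)}$ equals $h^{1-(A_1+2)/k}$. Then, $h\leq\sigma$, $\varepsilon=h^2$, and $\delta\leq h^{1-c/k}$.
\end{proof}

\section{Conclusions}

For the games considered here, the Lasry--Lions condition can replace the discrete maximum principle in the error analysis, and it imposes no barrier on the order. This answers the question on higher-order integrators in \cite{GS} and extends monotone discretizations to first-order MFGs and their planning problem. For strongly monotone games, a single family of schemes has arbitrary order on smooth solutions and attains the optimal sampling rate on Lipschitz solutions.

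Several matters remain open. We do not know whether the exponent $k/(k+1)$ is sharp for fixed $k$. Our lower bound concerns the number of samples of $H$; we have neither estimated the work needed to solve the variational inequality nor tested the schemes numerically. For non-potential games, we assume that a Lipschitz solution exists, and it would be interesting to reach the weaker solutions in \cite{GU}. Finally, diffusion does not commute with our time averaging, so estimates that are uniform in the viscosity need a further idea.

\end{document}
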